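# Private on-line learning in coupled perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an eavesdropper learns from a lesson between two perceptrons joined by an Ashkin–Teller interaction. The eavesdropper knows the learning rule, sees all inputs and both outputs, and has unlimited computing power. The student's only secret is its initial weight vector. Without coupling, the eavesdropper can always match the student. With coupling, we prove that an annealed perceptron rule finds the teacher exponentially fast in the number $\alpha$ of examples per weight. The error of the best eavesdropper is of order $1/\alpha$ for a symmetric coupling field. It is asymptotic to $\sqrt{\gamma_3/(\pi\alpha\ln\alpha)}$ for a negative field of strength $\gamma_3$, and stays bounded away from zero when that strength is infinite. The lesson therefore produces an unconditionally secure key.

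## 1. Introduction

A student network knows its teacher only through the examples and the answers. It seems to follow that anyone who overhears the lesson can learn as much as the student.

For independent networks this is true, even if they learn from each other. When each output depends only on the network's own weights and on public data, the likelihood of the transcript factorises. The two weight vectors are then conditionally independent given the transcript. An eavesdropper who samples from the conditional law of the student does exactly as well as the student. This is the obstruction to key agreement found by Maurer and by Ahlswede and Csiszár [1].

Neural cryptography [2], which grew out of mutual learning [3], must therefore rely on computational difficulty. The evidence for its security comes from the study of particular attacks [4, 5].

Bollé and Kozłowski [6] introduced a student and a teacher whose outputs are produced jointly, through a four-neuron interaction. They found power-law learning curves, the best being of order $1/\alpha$, and asked whether optimisation would improve them. In their model the likelihood does not factorise. This suggests another question, which to our knowledge has not been asked: *can the lesson be private?*

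We show that it can, and we determine the learning curve of the best eavesdropper. When the coupled networks disagree, their outputs compare the two local fields. The student thus measures its own error directly, at every scale, and converges exponentially. The same answers tell the eavesdropper little more than a difference between the teacher and the student's initial vector. That vector acts as a one-time pad.

Several ingredients have precedents. Exponential convergence is known for selected examples [7] and for sign measurements with adaptive thresholds [8], with no eavesdropper present. Masking one party's signal by the other's is the principle of the two-way wiretap channel [9], where both parties are free to code. Here the teacher is a fixed perceptron, and every weight increment of the student is public. Private sequential learning [10] treats the opposite situation, in which the queries are public and the answers are hidden.

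Section 2 defines the model and section 3 solves the student's dynamics. Section 4 analyses the transcript. The main theorem and its consequences are in section 5, and section 6 concludes. Two appendices supply technical estimates.

## 2. The model and the learning scenario

### 2.1. Coupled perceptrons

We use the second scenario of [6], with $\gamma_1=\gamma_2=1$ as in the results reported there, and write $\gamma=\gamma_3$. The inputs $x_t\in\mathbb R^N$, $0\le t<\alpha N$, are independent standard Gaussian vectors. They replace the binary inputs of [6] and make the local fields exactly Gaussian. For convenience $\alpha$ is an integer.

The teacher $B$ is uniform on the unit sphere. A student $J$ and the teacher have the fields
$$h_1=J\cdot x/|J|,\qquad h_2=B\cdot x .$$
The coupling field $K=\gamma h_3$ is drawn independently at each step. The student's output $s$ and the teacher's output $\sigma$ maximise $sh_1+\sigma h_2+s\sigma K$ over $\{\pm1\}^2$. Explicitly,
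$$
\begin{cases}
s=\sigma=\operatorname{sgn}(h_1+h_2)&\text{if } |h_1+h_2|-|h_1-h_2|>-2K,\\
\sigma=-s=\operatorname{sgn}(h_2-h_1)&\text{otherwise.}
\end{cases}\tag{1}
$$
Let $\xi$ be a standard Gaussian variable and $0<\gamma<\infty$. We consider three cases.

| case | $K$ | $p=\mathbb P(K<-\lvert h_2\rvert)$ |
|---|---|---|
| $P_\pm$ | $\gamma\xi$ | $\frac1\pi\arctan\gamma$ |
| $P_-$ | $-\gamma\lvert\xi\rvert$ | $\frac2\pi\arctan\gamma$ |
| $P_-^\infty$ | $-\infty$ | $1$ |

The remaining distribution of [6], $P_+$, has $K=\gamma|\xi|$ and is treated in section 5.4.

### 2.2. The student and the eavesdropper

The student draws a secret vector $J(0)\sim\mathcal N(0,I/N)$. It then follows the perceptron rule
$$J(t+1)=J(t)+\frac{\eta(t/N)}{2N}(\sigma_t-s_t)\,x_t\tag{2}$$
with a public, deterministic learning rate $\eta$. We write $\theta$ for the angle between $J$ and $B$, and $\phi=\theta/\pi$.

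The *transcript* is $T=(x_t,s_t,\sigma_t)_{t<\alpha N}$. It determines every difference $J(t)-J(0)$. An *eavesdropper* is any estimator $\hat B(T)$, possibly randomised. Its angle to $B$ is $\theta_E=\pi\phi_E$.

The limit $N\to\infty$ is always taken at fixed $\alpha$, and "w.h.p." means with probability tending to one in this limit. The positive constants $c,C$ may change from line to line and may depend on $\gamma$, but not on $\alpha$ or $N$.

## 3. Order parameters and their evolution

Write $J=aB+b\,e_\perp$, where $b>0$ and $e_\perp$ is a unit vector orthogonal to $B$. The unit vector along $B-J/|J|$ is
$$v=\sin(\theta/2)B-\cos(\theta/2)e_\perp .\tag{3}$$
The variables $U=(h_1+h_2)/(2\cos(\theta/2))$ and $V=v\cdot x$ are independent standard Gaussians. By (1), the networks disagree when
$$\cos(\theta/2)|U|-\sin(\theta/2)|V|<-K,$$
and then $\sigma=\operatorname{sgn}V$. Let $\chi$ be the indicator of this event, and put
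$$\varepsilon_g(\theta)=\mathbb E\chi,\qquad A(\theta)=\mathbb E\,\chi|V| .$$
The first quantity is the generalisation error of [6]. Both are non-decreasing and Lipschitz, since $K$ either has a bounded density or equals $-\infty$. Moreover $\varepsilon_g(0)=p$ and $A(0)=p\sqrt{2/\pi}$.

By symmetry in $U$ we have $\mathbb E[\chi\sigma x]=A(\theta)v$. Rule (2) therefore leads to
$$\frac{da}{d\alpha}=\eta A\sin\frac\theta2,\qquad 
\frac{d(b^2)}{d\alpha}=-2\eta Ab\cos\frac\theta2+\eta^2\varepsilon_g ,\tag{4}$$
with $a(0)=0$ and $b(0)=1$. In the spirit of [11], we choose the rate that minimises the second derivative in (4):
$$\eta=\frac{A(\bar\theta)\,\bar b\cos(\bar\theta/2)}{\varepsilon_g(\bar\theta)} .\tag{5}$$
Bars denote the resulting deterministic solution, which satisfies
$$\frac{d\bar b}{d\alpha}=-\kappa(\bar\theta)\,\bar b,\qquad 
\frac{d\bar a}{d\bar b}=-2\tan\frac{\bar\theta}2,\qquad
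\kappa=\frac{A^2\cos^2(\theta/2)}{2\varepsilon_g}.\tag{6}$$

**Lemma 1.** *The order parameters $(a,b)$ converge in probability to $(\bar a,\bar b)$, uniformly for $t\le\alpha N$. With $\lambda=2^{-1/3}$ and some $c_0>0$,*
$$\bar\theta(\alpha)\sim c_0e^{-p\alpha/\pi}\quad(\alpha\to\infty),\qquad 0\le\lambda-\bar a\le 2\bar b\,\bar\theta .\tag{7}$$

*Proof.* The conditional mean increments of $(a,b^2)$ are $1/N$ times the right-hand sides of (4), up to $O(N^{-2})$. Their conditional variances are $O(N^{-2})$. The right-hand sides are locally Lipschitz for $b>0$. Stop the process when it leaves a neighbourhood of the solution; Doob's and Gronwall's inequalities then give the convergence.

With $u=\tan(\bar\theta/2)$, the second equation of (6) is solved by
$$\bar a=\lambda\frac{1-u^2}{(1+3u^2)^{1/3}},\qquad \bar b=\lambda\frac{2u}{(1+3u^2)^{1/3}},$$
starting from $u=1$. On $[0,\pi/2]$ the function $\kappa$ is Lipschitz and bounded below by a positive constant. Hence $\bar b$ and $\bar\theta$ decrease exponentially, and $\kappa(\bar\theta)-\kappa(0)$ is integrable over $\alpha$. Since $\kappa(0)=p/\pi$, the first claim in (7) follows. Integrating $d\bar a/d\bar b$ gives $0\le\lambda-\bar a\le2\bar b\tan(\bar\theta/2)\le2\bar b\bar\theta$. ∎

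## 4. The information in the transcript

### 4.1. Ideal labels

Put $Y_t=(s_t+\sigma_t)/2\in\{-1,0,1\}$. If the student coincided with the teacher, $Y_t$ would equal the *ideal label*
$$Y_t^0=\operatorname{sgn}(B\cdot x_t)\,\mathbf 1\{|B\cdot x_t|>-K_t\}.$$
Given $B$, the pairs $(x_t,Y_t^0)$ are independent and identically distributed, whatever the student does.

**Lemma 2.** *For any student, conditionally on $B$, $J(t)$ and the past, $\mathbb P(Y_t\ne Y_t^0)\le C\theta_t$.*

*Proof.* In the case $P_-^\infty$ both labels vanish. Otherwise $K$ has a bounded density. The quantity $\frac12(|h_1+h_2|-|h_1-h_2|)$ differs from $|h_2|$ by at most $|h_1-h_2|$, whose mean is at most $\theta_t$. So the two threshold tests differ with probability at most $C\theta_t$. The signs of $h_1+h_2$ and $h_2$ differ with probability $\theta_t/2\pi$. ∎

### 4.2. A short list of transcripts

The disagreements give the student an amount of information proportional to $\alpha N$. Nevertheless, they can almost be reconstructed from the single masked vector
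$$z=\lambda B-J(0).$$

**Lemma 3.** *Let the student follow (2) and (5).*

*(a) From the inputs, the ideal labels and $z$, one can compute a list of at most $e^{CN}$ transcripts that contains $T$ w.h.p.*

*(b) Let $\gamma<\infty$. For each $\delta>0$ there are an integer $\alpha_0$ and a number $\tau>0$ such that the following holds for all $\alpha>\alpha_0$. Let $\tilde B$ be independent of the inputs and coupling fields, with $|\tilde B-B|\le\tau$ w.h.p. Then a list of at most $e^{\delta N}$ transcripts, containing $T$ w.h.p., can be computed from*
$$(x_t)_{t<\alpha N},\quad z,\quad \tilde B,\quad (K_t)_{t<\alpha_0N},\quad (Y^0_t)_{t\ge\alpha_0N}.$$

*Proof.* (a) The vector
$$d_t=z-\big(J(t)-J(0)\big)=(\lambda-a)B-b\,e_\perp$$
is computable from $z$ and the transcript before time $t$. Predict $s_t=\sigma_t=Y_t^0$ if $Y^0_t\neq0$, and $\sigma_t=-s_t=\operatorname{sgn}(d_t\cdot x_t)$ otherwise.

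The prediction can fail only if $Y_t\ne Y_t^0$, or if $d_t\cdot x_t$ and $v\cdot x_t$ have opposite signs. By (3), the angle between $d_t$ and $v$ is at most $\theta/2+|\lambda-a|/b$. Lemmas 1 and 2 show that w.h.p., for all $t$, the conditional probability of failure is at most $C\bar\theta(t/N)$.

Divide time into blocks of $N$ steps. By the law of large numbers for bounded martingale differences, block $k$ contains w.h.p. at most $\delta_kN$ failures, where $\delta_k=Ce^{-pk/\pi}$.

The positions of the failures and the correct outputs at those positions determine the transcript recursively. For block $k$ there are at most $e^{NH(\delta_k)}$ choices, by the usual bound on a Hamming ball over four letters. Here
$$H(y)=-y\ln y-(1-y)\ln(1-y)+y\ln3\quad(y\le3/4),$$
and $H(y)=\ln4$ for larger $y$. The series $\sum_kH(\delta_k)$ converges, which proves (a).

(b) Choose $\alpha_0$ with $\sum_{k\ge\alpha_0}H(\delta_k)\le\delta/2$, and keep the predictor above for $t\ge\alpha_0N$. At earlier times, predict by (1), using the true $K_t$, the teacher $\tilde B$ and the student
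$$\tilde J=\lambda\tilde B-d_t=J(t)+\lambda(\tilde B-B).$$
W.h.p. $|J(t)|\ge\lambda/2$ throughout, so the fields are perturbed by Gaussians of standard deviation at most $C\tau$.

The outputs are determined by the signs of the six forms $h_1\pm K$, $h_2\pm K$ and $h_1\pm h_2$. Given $K$, each form is Gaussian. For $t<\alpha_0N$ its variance is bounded below in terms of $\alpha_0$, by Lemma 1. A change of sign requires either a form smaller than $\sqrt\tau$ in modulus or a perturbation larger than $\sqrt\tau$. The failure probability is thus at most $C(\alpha_0)\sqrt\tau$. For small $\tau$, the first $\alpha_0$ blocks contribute a factor at most $e^{\delta N/2}$ to the list. ∎

### 4.3. Guessing from a list

The following change of measure turns short lists into lower bounds on the error.

**Lemma 4.** *Let $W$ be data whose law given $B$ has density $e^{\iota(W,B)}$ with respect to a probability law $Q$ not depending on $B$. Suppose that $W$ determines a list of at most $e^{\ell N}$ transcripts. Let $\mathcal E$ be the event that $T$ is in the list and $\iota\le LN$. Then every eavesdropper satisfies*
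$$\mathbb P(\mathcal E,\ \theta_E\le r)\le e^{(\ell+L)N}r^{N-1}.$$

*Proof.* Condition on the eavesdropper's own randomness. On the event in question, $\iota\le LN$ and $B$ lies in one of at most $e^{\ell N}$ caps of angular radius $r$, all determined by $W$. Replacing the law of $W$ by $Q$ costs a factor at most $e^{LN}$ and makes $B$ independent of the caps. Each cap has uniform measure at most $r^{N-1}$. ∎

We shall apply this to a Gaussian observation $\zeta\sim\mathcal N(\sqrt\Lambda B,I/N)$, with $Q=\mathcal N(0,(1+\Lambda)I/N)$. In that case
$$\frac\iota N=\frac12\ln(1+\Lambda)-\frac12|\zeta-\sqrt\Lambda B|^2+\frac{|\zeta|^2}{2(1+\Lambda)}\longrightarrow\frac12\ln(1+\Lambda)\tag{8}$$
in probability.

### 4.4. Learning from ideal labels

Let $\gamma<\infty$, and let $w(y|h)$ be the law of $Y^0$ given $B\cdot x=h$. For $0<D\le1$ define
$$Z_D(y,\omega)=\mathbb E\,w(y|\omega+\sqrt D\,\xi),\qquad g_D=\partial_\omega\ln Z_D .$$
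Take $\omega\sim\mathcal N(0,1-D)$ independent of $\xi$, $h=\omega+\sqrt D\xi$ and $Y^0\sim w(\cdot|h)$. Put
$$F(D)=\mathbb E\,g_D(Y^0,\omega)^2,\qquad \Psi(D)=\mathbb E\ln\frac{w(Y^0|h)}{Z_D(Y^0,\omega)} .$$
Appendix A shows that
$$|\partial_\omega g_D|\le\frac1D,\qquad |g_D|\le\frac{C+|\omega|}{D},\tag{9}$$
that
$$F(D)\ge cD^{-1/2}\quad\text{for }P_\pm,\tag{10}$$
and that, as $D\to0$,
$$F(D)\sim\frac{\ln(1/D)}{\pi\gamma},\qquad \Psi(D)\sim\frac12DF(D)\quad\text{for }P_-.\tag{11}$$

Call a vector $m$ *calibrated at $D$* if $m\cdot B$ and $|m|^2$ both tend to $1-D$ in probability. Then $|m-B|^2\to D$, and for $D<1$ the angle between $m$ and $B$ tends to $\arcsin\sqrt D$. The next update is a batch form of Bayesian on-line learning [11, 12].

**Lemma 5.** *Let $m$ be calibrated at $D$, and take $\lfloor\beta N\rfloor$ fresh ideal examples. Put*
$$\frac1{D'}=\frac1D+\beta F(D),\qquad m'=m+\frac{D'}N\sum_tg_D(Y_t^0,m\cdot x_t)\,x_t .\tag{12}$$
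*Then $m'$ is calibrated at $D'$, and in probability*
$$\frac1N\sum_t\ln\frac{w(Y_t^0|B\cdot x_t)}{Z_D(Y_t^0,m\cdot x_t)}\longrightarrow\beta\Psi(D).\tag{13}$$

*Proof.* There is an exactly calibrated vector at distance $o(1)$ from $m$, in the plane of $m$ and $B$. The input matrix has norm $O(\sqrt N)$ w.h.p. By (9), substituting this vector for $m$ changes $m'$ and the left side of (13) by $o(1)$. So assume exact calibration.

Then $\omega=m\cdot x$ and $h-\omega=(B-m)\cdot x$ are independent, with variances $1-D$ and $D$. The law of large numbers gives (13).

We have $\mathbb E[g_D|\omega]=0$ and $\mathbb E[h-\omega\,|\,Y^0,\omega]=Dg_D$. Hence $\mathbb E[g_Dx]=F(D)(B-m)$. The components of $x_t$ orthogonal to $B$ and $m$ are independent of the scores $g_D$. Therefore
$$\frac1N\sum_tg_Dx_t=\beta F(D)(B-m)+n,$$
where $n\cdot B\to0$, $n\cdot m\to0$ and $|n|^2\to\beta F(D)$. It follows that $B-m'=(D'/D)(B-m)-D'n$. Both $B\cdot(B-m')$ and $|B-m'|^2$ tend to $D'$, which is the required calibration. ∎

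## 5. Results

Call a student *exponentially fast* if there are $c_1,C_1>0$ such that, for each $\alpha$, w.h.p. $\theta_t\le C_1e^{-c_1t/N}$ for all $t\le\alpha N$. Such a student may use any rule and any private randomness.

**Theorem.** *Let the student follow (2) and (5). In all three cases, $\phi$ converges in probability to $\bar\theta(\alpha)/\pi$, which is asymptotic to a constant times $e^{-p\alpha/\pi}$. The following statements hold w.h.p.*

*(i) For $P_-^\infty$ and every $\alpha$, every eavesdropper has $\phi_E\ge c$.*

*(ii) For $P_\pm$ and all large $\alpha$, every eavesdropper has $\phi_E\ge c/\alpha$, and some eavesdropper has $\phi_E\le C/\alpha$.*

*(iii) For $P_-$, every $\delta>0$ and all large $\alpha$, every eavesdropper has*
$$\phi_E\ge(1-\delta)\sqrt{\frac{\gamma}{\pi\alpha\ln\alpha}},$$
*and some eavesdropper attains this bound with $1+\delta$ in place of $1-\delta$.*

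*The attacks in (ii) and (iii) succeed against every exponentially fast student.*

By the last statement, no exponentially fast student hides the teacher better than (2), up to a constant factor for $P_\pm$ and a factor $1+o(1)$ for $P_-$.

Exponential decay is also the best possible order for the student. Apply Lemma 4 to the student's own estimate, with $W$ the inputs, $\iota=0$ and the list of all $4^{\alpha N}$ output sequences. This gives $\theta\ge\frac12\,4^{-\alpha}$ w.h.p. for any student.

The theorem's claim about the student is Lemma 1. We now prove the others.

### 5.1. Lower bounds for $P_-^\infty$ and $P_\pm$

Let $W$ consist of the inputs, the coupling fields and $z$. Only $z$ depends on $B$, so (8) with $\Lambda=\lambda^2$ allows $L=1$.

For $P_-^\infty$ all ideal labels vanish, and Lemma 3(a) provides a list of size $e^{CN}$.

For finite $\gamma$, the ideal labels depend only on the cell containing $B$ in the arrangement of the $3\alpha N$ hyperplanes $B\cdot x_t\in\{0,K_t,-K_t\}$. There are at most $\sum_{j\le N}\binom{3\alpha N}{j}\le(3e\alpha)^N$ cells. We take the union of the corresponding lists.

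Lemma 4 now gives an event $\mathcal E$, holding w.h.p. and not depending on the eavesdropper, such that
$$\mathbb P(\mathcal E,\ \theta_E\le r)\le
\begin{cases}C^Nr^{N-1}&\text{for }P_-^\infty,\\ (C\alpha)^Nr^{N-1}&\text{for }P_\pm\text{ and }P_-.\end{cases}\tag{14}$$
The choices $r=1/(2C)$ and $r=1/(2C\alpha)$ prove (i) and the lower bound in (ii). Since $W$ contains the coupling fields, (14) remains true if the eavesdropper sees them too.

### 5.2. The sharp lower bound for $P_-$

Fix $0<\delta<1$ and take $\alpha_0,\tau$ from Lemma 3(b). Put
$$f=\frac{\ln\alpha}{\pi\gamma},\qquad D_0=\frac1{\delta\alpha f},$$
with $\alpha$ large. Introduce an auxiliary observation $z'\sim\mathcal N(\mu B,I/N)$ with independent noise, where $1+\lambda^2+\mu^2=1/D_0$.

The vector $m_0=D_0(\lambda z+\mu z')$ is calibrated at $D_0$. For large $\alpha$ we have $D_0<\tau^2$, so $m_0$ can serve as $\tilde B$. Thus
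$$W=\big((x_t)_{t<\alpha N},\ z,\ z',\ (K_t)_{t<\alpha_0N},\ (Y_t^0)_{t\ge\alpha_0N}\big)$$
determines a list of size at most $e^{\delta N}$ that contains $T$ w.h.p.

We now construct $Q$. The inputs and the early coupling fields keep their true law. A rotation turns $(z,z')$ into pure noise, which also keeps its law, and an independent observation $\zeta$ with $\Lambda=\lambda^2+\mu^2$, which we treat as in (8).

For the labels, apply (12) with $\beta=1$ to the successive blocks after time $\alpha_0N$, starting from $m_0$. This defines $(m_k,D_k)$. Under $Q$, a label in the $k$th of these blocks is drawn from $Z_{D_k}(\cdot,m_k\cdot x_t)$. This is a probability law that does not involve $B$, because $m_k$ depends only on earlier parts of $W$.

By (8) and (13), under the true law,
$$\frac\iota N\longrightarrow L_0=\frac12\ln\frac1{D_0}+\sum_{0\le k<\alpha-\alpha_0}\Psi(D_k).$$

Let $\alpha\to\infty$. By (11), $F(D)=(1+o(1))f$ uniformly on $[1/(3\alpha f),D_0]$. Induction on $k$ shows that all $D_k$ stay in this interval and that
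$$1/D_k=(1+o(1))\,f\,(\delta\alpha+k).$$
Using (11) again,
$$\sum_k\Psi(D_k)\le(1+o(1))\sum_{0\le k<\alpha}\frac1{2(\delta\alpha+k)}=\frac12\ln\Big(1+\frac1\delta\Big)+o(1).$$
Hence $L_0\le\frac12\ln(\alpha f)+\delta$ for large $\alpha$.

Apply Lemma 4 with $\ell=\delta$, $L=L_0+\delta$ and $r=e^{-4\delta}(\alpha f)^{-1/2}$. Its right-hand side is at most $r^{-1}e^{-\delta N}$, so $\theta_E>r$ w.h.p. Dividing by $\pi$ gives the lower bound in (iii), since $\delta$ is arbitrary.

### 5.3. The attack

The eavesdropper discards the first $\lceil\sqrt\alpha\rceil$ blocks. It then applies (12) from $m=0$ and $D=1$, using the observed labels $Y_t$. It takes $\beta=1/(DF(D))$, so that every batch halves $D$, and shortens the last batch to stop at
$$D_*=\frac{C}{\alpha^2}\quad(P_\pm),\qquad D_*=\frac{(1+\delta)\pi\gamma}{\alpha\ln\alpha}\quad(P_-).$$
There are $O(\ln\alpha)$ batches. Their total length, in units of $N$, is
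$$\sum_k\frac{1/D_{k+1}-1/D_k}{F(D_k)} .$$
For $P_\pm$, (10) bounds this by a constant times $D_*^{-1/2}$, which is below $\alpha/2$ if $C$ is large. For $P_-$, (11) shows that it equals $(1+o(1))\alpha/(1+\delta)$. In both cases there are enough examples.

With ideal labels, Lemma 5 would give the final angle $\arcsin\sqrt{D_*}$. Appendix B shows that, against any exponentially fast student, using the observed labels moves the final vector by $o(1/\alpha)$. This completes the proof of the theorem. ∎

### 5.4. The distribution $P_+$

The function maximised by the outputs is invariant under
$$(J,K,s)\mapsto(-J,-K,-s).$$
Under $P_+$, a student can therefore load $-J$ into the network during training and reverse its own output in (2). This reproduces the process for $P_-$ exactly, so part (iii) applies.

After training the student loads $+J$. For $\theta\le\pi/2$, a disagreement then requires both $K<\theta|V|$ and $|U|<\theta|V|$. Consequently
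$$\varepsilon_g\le C\bar\theta^{\,2}\le Ce^{-2p\alpha/\pi}\quad\text{w.h.p.},\qquad p=\tfrac2\pi\arctan\gamma .$$
The best value found in [6] is $0.618/\alpha$. A student willing to run the reversed network during the lesson thus gains both an exponential learning curve and privacy.

### 5.5. A secret key

**Corollary.** *Let $\alpha$ be large. After the lesson and one public message from the teacher, the two parties share w.h.p. a key with $R$ possible values, where*
$$\frac{\ln R}N\ge\frac{p\alpha}\pi-\ln\alpha-C .$$
*Up to $o(1)$ in total variation, the key is uniform and independent of the transcript, the coupling fields and the message. For $P_-^\infty$ the term $\ln\alpha$ is absent.*

*Proof.* We use standard reconciliation and privacy amplification [13]. Put $r=2\bar\theta(\alpha)$ and fix a maximal $r$-separated subset of the sphere. Let $B^\circ$ be its point nearest to $B$.

W.h.p. $B^\circ$ lies within distance $2r$ of $J/|J|$. Comparing volumes shows that at most $5^N$ points of the subset do so. The teacher publishes a random 2-universal hash function with $6^N$ values, together with its value at $B^\circ$. The student then recovers $B^\circ$ w.h.p.

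A correct guess of $B^\circ$ estimates $B$ within angle $2r$. Summing (14) over the hash values shows that any guess based on the eavesdropper's view satisfies
$$\mathbb P(\mathcal E,\ \text{guess}=B^\circ)\le q:=6^N(C\alpha)^N(2r)^{N-1}.$$
Under this condition, the leftover hash lemma [13] states that a second, independent and public 2-universal hash of $B^\circ$ with $R$ values is within total variation $\mathbb P(\mathcal E^c)+\frac12\sqrt{Rq}$ of a uniform variable independent of the view. Take $R=\lfloor2^{-N}/q\rfloor$ and use (7). For $P_-^\infty$, use the first line of (14). ∎

## 6. Conclusions

The four-neuron coupling separates the student from an observer of the lesson. The student's angle to the teacher decays exponentially, while the observer's follows a power law or does not tend to zero at all. No computational assumption is needed.

The separation concerns precision, and the observer does learn something. For example, the overlap of the public vector $J(t)-J(0)$ with the teacher tends to $\lambda/\sqrt{1+\lambda^2}\approx0.62$.

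The coupling is a physical resource: it must combine the two fields without disclosing them. Our results therefore do not give a key exchange by public messages alone, which [1] excludes.

We have assumed Gaussian inputs, equal strengths $\gamma_1=\gamma_2$ and a passive eavesdropper, and have taken $N\to\infty$ before $\alpha\to\infty$. The eavesdropper's constant is exact for $P_-$ and $P_+$, but we have not determined it for $P_\pm$ or $P_-^\infty$. Nor do we claim that the student's exponent $p/\pi$ is optimal.

## Appendix A. The ideal channel

Put $G(h)=\operatorname{erf}(h/\gamma\sqrt2)$ for $h>0$ and $G(h)=0$ otherwise. The channels are
$$P_-:\quad w(\pm1|h)=G(\pm h),\qquad w(0|h)=1-G(|h|),$$
$$P_\pm:\quad w(\pm1|h)=\tfrac12\big(\mathbf 1\{\pm h>0\}+G(\pm h)\big),\qquad w(0|h)=\tfrac12\big(1-G(|h|)\big).$$

**Proof of (9).** Each of these functions is log-concave in $h$. Convolution with a Gaussian preserves log-concavity by Prékopa's theorem, so $\partial_\omega g_D\le0$. On the other hand,
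$$\partial_\omega g_D=D^{-2}\operatorname{Var}(h|y,\omega)-D^{-1}\ge-D^{-1}.$$
Finally, $|\partial_\omega Z_D|\le D^{-1/2}$ and $Z_D(y,0)\ge c\sqrt D$, so $|g_D(y,0)|\le C/D$.

**Proof of (10).** We have
$$F(D)=\sum_y\mathbb E_\omega\frac{(\partial_\omega Z_D)^2}{Z_D}.\tag{A1}$$
For $P_\pm$, the function $w(1|\cdot)$ is non-decreasing and jumps by $1/2$ at zero. Hence $\partial_\omega Z_D(1,\omega)\ge c/\sqrt D$ for $|\omega|\le\sqrt D$. This range has probability at least $c\sqrt D$, and $Z_D\le1$.

**Proof of (11).** By Cauchy–Schwarz, the term $y=0$ in (A1) is at most $\mathbb E[w'(0|h)^2/w(0|h)]$ with $h$ standard Gaussian. This is a finite constant.

Consider $y=1$. Put $k_\gamma=G'(0+)=\sqrt{2/\pi}/\gamma$ and $l=\sqrt{\ln(1/D)}$, and let $\Phi$ be the Gaussian distribution function. We split the range of $\omega$ into three parts.

- For $\omega\le l\sqrt D$, write $u=\omega/\sqrt D$. Then $0\le\partial_\omega Z_D\le k_\gamma\Phi(u)$ and $Z_D\ge G(\sqrt D)\Phi(u-1)$. The contribution is at most $C\int_{-\infty}^l\Phi(u)^2/\Phi(u-1)\,du=O(l)$.
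- For $\omega\ge1/l$, we have $Z_D\ge G(\omega)/2\ge c/l$ and $\partial_\omega Z_D\le k_\gamma$. The contribution is again $O(l)$.
- In between, $\partial_\omega Z_D\sim k_\gamma$ and $Z_D\sim k_\gamma\omega$ uniformly, and the density of $\omega$ tends to $1/\sqrt{2\pi}$. The contribution is
$$(1+o(1))\frac{k_\gamma}{\sqrt{2\pi}}\int_{l\sqrt D}^{1/l}\frac{d\omega}\omega\sim\frac{\ln(1/D)}{2\pi\gamma}.$$

The term $y=-1$ is the same by symmetry. This proves the formula for $F$.

For $\Psi$ we use a standard identity (compare [14]). If $\omega_u$ is a Brownian motion, then $Z_{1-u}(y,\omega_u)$, $0\le u<1$, is a bounded positive martingale with limit $w(y|\omega_1)$. Itô's formula applied to $\sum_yZ\ln Z$ gives
$$\Psi(D)=\frac12\int_0^DF(u)\,du .$$
The second part of (11) follows from the first.

## Appendix B. Stability of the attack

Consider an exponentially fast student; constants may now depend on $c_1$ and $C_1$. By Lemma 2 and the martingale law of large numbers, w.h.p. at most $\nu N$ of the retained examples have $Y_t\ne Y_t^0$, where $\nu=Ce^{-c\sqrt\alpha}$. Also, w.h.p. the matrix $X$ of all inputs satisfies $\|X\|\le3\sqrt{\alpha N}$.

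Let $m_k$ and $\tilde m_k$ be the iterates obtained from the ideal and the observed labels, and put $\Delta_k=|\tilde m_k-m_k|$. In batch $k$, let
$$f_t=g_{D_k}(Y_t,\tilde m_k\cdot x_t)-g_{D_k}(Y_t^0,m_k\cdot x_t).$$
By (9),
$$D_k|f_t|\le|(\tilde m_k-m_k)\cdot x_t|+2\big(C+|m_k\cdot x_t|\big)\mathbf 1\{Y_t\ne Y_t^0\}.$$
The ideal iterate $m_k$ is independent of the batch, and $|m_k|\le2$ w.h.p. Hence $N^{-1}\sum_t(C+|m_k\cdot x_t|)^4\le C\alpha$ w.h.p. Cauchy–Schwarz then gives
$$D_k\Big(\frac1N\sum_tf_t^2\Big)^{1/2}\le3\sqrt\alpha\,\Delta_k+C(\alpha\nu)^{1/4}.$$
Inserting this in (12), and using $D_{k+1}\le D_k$ and the bound on $\|X\|$, we obtain
$$\Delta_{k+1}\le10\alpha\Delta_k+C\alpha\nu^{1/4},\qquad\Delta_0=0 .$$
After $O(\ln\alpha)$ batches the difference is at most $\exp(C\ln^2\alpha-c\sqrt\alpha)$, which is $o(1/\alpha)$.

## References

[1] U. Maurer, *IEEE Trans. Inf. Theory* **39** (1993) 733; R. Ahlswede and I. Csiszár, *ibid.* **39** (1993) 1121.

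[2] I. Kanter, W. Kinzel and E. Kanter, *Europhys. Lett.* **57** (2002) 141; cond-mat/0202112.

[3] R. Metzler, W. Kinzel and I. Kanter, *Phys. Rev. E* **62** (2000) 2555.

[4] A. Klimov, A. Mityagin and A. Shamir, Analysis of neural cryptography, ASIACRYPT 2002.

[5] A. Ruttor, Neural synchronization and cryptography, arXiv:0711.2411.

[6] D. Bollé and P. Kozłowski, On-line learning and generalisation in coupled perceptrons, cond-mat/0111493.

[7] H. S. Seung, M. Opper and H. Sompolinsky, Query by committee, COLT 1992.

[8] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, Exponential decay of reconstruction error from binary measurements of sparse signals, arXiv:1407.8246.

[9] E. Tekin and A. Yener, *IEEE Trans. Inf. Theory* **54** (2008) 2735.

[10] J. N. Tsitsiklis, K. Xu and Z. Xu, Private sequential learning, arXiv:1805.02136.

[11] O. Kinouchi and N. Caticha, *J. Phys. A* **25** (1992) 6243.

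[12] M. Opper, *Phys. Rev. Lett.* **77** (1996) 4671.

[13] C. H. Bennett, G. Brassard, C. Crépeau and U. Maurer, *IEEE Trans. Inf. Theory* **41** (1995) 1915; Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, *SIAM J. Comput.* **38** (2008) 97.

[14] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, arXiv:1708.03395.
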